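# Tabu search with lookahead and factorial convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glover and Hanafi proposed to accelerate convergent tabu search by moving toward the least recently, or least frequently, visited solution within $k$ moves of the current one. We show that with frequency memory this device can make the search factorial. For every fixed $k\ge2$ we construct asymmetric neighborhood structures on $n$ solutions, with at most three neighbors per solution, where visiting all solutions takes at least $n^{(1-o(1))n/(2k+43)}$ moves, however ties are broken. Without lookahead, fewer than $3^n$ moves suffice on every strongly connected structure of this degree. When ties are resolved in favor of the nearest solution, we also determine the worst case over all strongly connected structures, up to a constant factor in the exponent. It is $n^{\Theta(n/k)}$ for frequency memory and $k^{\Theta(n/k)}$ for recency memory, for all $k$ from $2$ to a constant fraction of $n$.

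*Keywords:* Tabu search; Lookahead; Frequency memory; Recency memory; Node counting; Lower bounds

## 1. Introduction

Suppose that a cost function is to be minimized over a set $X$ of $n$ solutions, and that each $x\in X$ has a neighborhood $N(x)\subseteq X$. A neighborhood search traces a walk in the digraph $G$ that has an arc $(x,y)$ for each $y\in N(x)$. If nothing is known about the cost function, an optimum is guaranteed only when the walk has covered $X$. The number of moves needed for this measures the convergence of the search.

Following a proposal of Glover [1] and a convergence proof of Hanafi [2], Glover and Hanafi [3] gave explicit bounds for two convergent tabu search (CTS) methods. One moves to the least recently visited neighbor and the other to the least frequently visited neighbor. For recency memory they gave a factorial bound, which they regarded as very loose, and then a bound of $2^n-1$. They stated the latter bound for frequency memory as well, without proof. Their asymmetric examples take about $2^{n/2}$ moves.

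To speed up the search, they proposed to inspect all solutions within $k$ moves and to step toward the one with the smallest label. For $k=2$ this reduces their exponential examples to cubic length under recency memory. Under frequency memory the same examples still take up to about $2^{n/2}$ moves [3, Table 7]. No general bound was given for the accelerated methods.

We determine how much this acceleration can achieve, and find that the two kinds of memory behave very differently. With recency memory, lookahead lowers the worst case to $k^{\Theta(n/k)}$. With frequency memory the worst case is $n^{\Theta(n/k)}$, which for fixed $k\ge 2$ is a constant power of $n!$. The upper bounds assume that ties go to the nearest solution, and the lower bounds hold for every tie-breaking rule.

Our main result is the factorial lower bound. It uses an asymmetric graph with at most three neighbors per solution, a class on which the unaccelerated method needs fewer than $3^n$ moves. On this class, therefore, lookahead makes the worst case strictly worse. To our knowledge, all earlier lower bounds for these rules, with or without lookahead, are at most exponential.

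Section 2 defines the methods and proves the upper bounds, together with the lower bound for recency memory. Section 3 constructs the factorial example, and Section 4 analyzes it. Section 5 compares the results with earlier work, and Section 6 discusses their consequences and limits.

## 2. Convergent tabu search with lookahead

Let $d(x,y)$ be the length of a shortest path from $x$ to $y$, and put $N^k(x)=\{y:1\le d(x,y)\le k\}$.

**Neighborhood assumption (NA).** The digraph $G$ is strongly connected, has no loops, and has $n\ge2$ solutions.

**Initialization assumption (IA).** Unvisited solutions have label $0$, and the starting solution has label $1$. Under recency memory, the label of a visited solution is the position of its latest occurrence in the walk. Under frequency memory, it is the number of its occurrences.

**Method assumption (MA-$k$).** At the current solution $x$, the search selects a *target* $y\in N^k(x)$ with the smallest label. It moves to a neighbor of $x$ on a shortest path to $y$. The target is selected afresh after every move.

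Extending the names in [3], we call the two methods CTS-R-$k$ and CTS-F-$k$. A *run* is any walk consistent with these assumptions. Its *length* is the number of moves made until all solutions have been visited. A run is *proximal* if each target is a nearest one among the candidates with the smallest label. We write $L_R(n,k)$ and $L_F(n,k)$ for the greatest length of a proximal run on $n$ solutions under recency and frequency memory, respectively.

**Remark 1.** Our definition follows the explicit procedure MA-2 of [3], in the form that excludes the current solution from the candidates. Under recency memory that procedure is proximal. Its literal frequency version sends ties between visited solutions to the farther one, and then convergence can fail altogether. Take the arcs
$$(1,2),(2,1),(1,3),(2,4),(4,1),(3,5),(5,6),(5,7),(6,2),(7,2).$$
After $1,3,5,6,2,4,1$, the search can alternate between $1$ and $2$ forever, with targets $4$ and $3$. It never visits $7$. An upper bound thus needs a condition on ties. Our lower bounds need none.

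Divide a proximal run into *pursuits*, ending a pursuit after each move whose target is at distance one.

**Lemma 1.** *Under either memory, a pursuit leaves no solution twice. If it leaves $x$ when the smallest label in $N^k(x)$ is $\ell$, then it ends by entering a solution whose label, just before that move, is at most $\ell$.*

**Proof.** Give each move the key (label of the target, distance to the target). If the distance exceeds one, the same target is available at the next move, with the same label and a smaller distance. Hence the keys decrease strictly, in lexicographic order, within a pursuit. Labels never decrease, so a second departure from a solution cannot have a smaller key than the first. Both statements follow. □

### 2.1. Recency memory

The next proof adapts the argument for Theorem 2 of [3].

**Theorem 1.** *For $k\ge2$, let $\rho>1$ satisfy $\rho^k=\rho^{k-1}+1$. Then*
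$$L_R(n,k)\le n\rho^{\,n+k-2}\le 2kn\,(2k)^{(n-1)/(k-1)}.$$

**Proof.** For $1\le s<n$, let $A(s)$ be the greatest number of consecutive positions of a proximal run that contain at most $s$ distinct solutions. Put $A(s)=0$ for $s\le0$.

Consider such a stretch whose set of solutions $S$ has size $s$. At most $A(s-1)$ positions precede the one at which the last new member of $S$ appears. From that position to the end of the stretch, every solution outside $S$ has a smaller label than every member of $S$.

Let $Y$ consist of the members of $S$ within distance $k$ of $X\setminus S$. By NA, $|Y|\ge\min(k,s)$. The stretch can therefore continue for at most $A(s-k)$ positions without meeting $Y$. Once it meets $Y$, Lemma 1 shows that the current pursuit ends outside $S$, so at most $s$ positions remain. Thus
$$A(s)\le A(s-1)+A(s-k)+s.$$
Induction gives $A(s)+n\le n\rho^{s+k-1}$ for $1-k\le s<n$, and the length of the run is at most $A(n-1)$.

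Finally, $\rho^k\ge2$ gives $\rho-1\ge(\ln2)/k$. Hence $\rho^{k-1}=1/(\rho-1)<2k$, which yields the second inequality. □

**Example 1: Exponential path for either memory**

This example generalizes the first example of [3]. Let $k\ge2$ and $d,J\ge1$. A root path with at least $k$ solutions leads to the first of $J$ hubs. Each hub has $d+1$ branches. Of these, $d$ are single solutions leading to the beginning of the root path. The remaining branch is a path of $k-1$ solutions leading to the next hub, or to the root path in the case of the last hub. The search starts at the beginning of the root path.

Within distance $k$ of a hub lie only its branches, the next hub, and part of the root path. The root solutions have larger labels than the others, and the next hub is visited exactly when the branch leading to it is used. So under either memory, the numbers of uses of the $d+1$ branches differ by at most one.

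If a hub is visited $u$ times, the preceding hub is consequently visited at least $(d+1)(u-1)+1$ times. The last hub must be visited $d+1$ times. Every run therefore has length at least $d(d+1)^{J-1}\ge d^J$. For $n\ge 2k+d$ this gives
$$L_R(n,k),\;L_F(n,k)\;\ge\; d^{\lfloor (n-k)/(k+d)\rfloor}. \tag{1}$$

### 2.2. Frequency memory

**Theorem 2.** *For every $k\ge1$, $L_F(n,k)<n^{\lceil (n-1)/k\rceil+1}\le n^{n/k+2}$.*

**Proof.** Suppose that a solution $z$ does not occur in the first $T$ positions of a proximal run. Let $F(x)$ count the occurrences of $x$ in these positions, and let $y\in N^k(x)$.

By Lemma 1, the $F(x)$ departures from $x$ belong to different pursuits. Each of these pursuits ends by entering a solution whose frequency is at most $F(y)$. A given solution can be entered in this way at most $F(y)+1$ times, so
$$F(x)\le n\,(F(y)+1).$$
Put $j=\lceil(n-1)/k\rceil$. Applying this inequality along a shortest path to $z$, where $F(z)=0$, gives $F(x)\le n+\dots+n^j$. Summing over $x\ne z$ gives $T<n^{j+1}$. □

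**Remark 2.** For $k=1$, each departure from $x$ enters one of its neighbors, so the factor $n$ can be replaced by $|N(x)|$. This is known; see [3, Remark 3] and [4, Theorem 4]. Suppose all neighborhoods have size at most three. The $i$th nearest solution to $z$ then has $F(x)\le3+\dots+3^i$, and summing gives $T<3^n$. The next theorem shows that a degree bound gives no such protection when $k\ge2$.

## 3. A factorial path in an asymmetric graph

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. For all $k\ge2$ and $K\ge K_0$, there are a strongly connected digraph with $(2k+43)K+O(k\log K)$ solutions and out-degree at most three, and a starting solution, such that every run of CTS-F-$k$ has length at least*
$$\lfloor K/18\rfloor^{K-2}.$$
*The implied constant is absolute, and the same conclusion holds for any larger number of solutions.*

The construction exploits the fact that a target need not be visited. A sequence of rarely visited solutions, which we call *lures*, can draw the search along a heavily used path. Each lure is abandoned when a still rarer one comes into view.

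We use lures to draw the search down a ladder with $K$ exits. All exits lead, along a common return track, to one pool of $\Theta(K)$ solutions. The traffic on the track opens the exits one at a time from the bottom upward, and each phase is longer than the previous one by a factor of order $K$. Since the pool is reused, this factor costs only $O(k)$ new solutions.

### 3.1. Nodes and visibility

A *node of length $\ell$* stands for a directed path of $\ell$ solutions, entered only at its first solution and left only from its last. We use the lengths $1$, $k-1$ and $k$. Choices occur only at the last solution of a node. At such a moment all solutions of any one node $z$ have the same frequency, denoted $f(z)$.

A node $z$ is *visible* from $x$ if there is a path of nodes from $x$ to $z$ whose intermediate nodes have total length at most $k-1$. It is visible *through* $y$ if such a path begins with the arc $(x,y)$; this includes $z=y$. In particular, a node of length $k$ hides everything behind it, and a node of length $k-1$ reveals only its immediate successors. No node in our graph will be visible from itself.

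We use MA-$k$ only through the following consequence, which holds for every run.

**(V)** *If the search moves from $x$ to $y$, then some node visible through $y$ has the smallest frequency among all nodes visible from $x$.*

### 3.2. Dividers and combs

A *fork* is a node of length $1$ with two successors of length $k$, called its *branches*. Each branch has no other predecessor and has one successor. Only the branches are visible from a fork, so their frequencies never differ by more than one.

A *divider of depth $q$* consists of $q$ forks and is entered at the first. One branch of each fork except the last leads to the next fork. One branch of the last fork is the *outlet*. The remaining branch of the $i$th fork is the $i$th *overflow*, for $1\le i\le q$. If the search does not start inside the divider, induction on $i$ shows that after $t$ passages
$$\text{each branch of the $i$th fork has frequency between }\lfloor t/2^i\rfloor\text{ and }\lceil t/2^i\rceil. \tag{2}$$

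A *comb with $m$ teeth* has nodes $c_1,\dots,c_m$ and teeth $q_1,\dots,q_m$, all of length $1$. Its arcs are $c_i\to q_i$ and $c_i\to c_{i+1}$, and it is entered only at $c_1$. Each tooth has one successor, outside the comb.

**Lemma 2.** *Suppose that, whenever a choice is made in a comb, every node visible beyond a tooth has frequency at least that of the tooth. Then after $t$ passages the frequency of each tooth is within $m$ of $t/m$.*

**Proof.** For $i<m$, the tooth $q_{i+1}$ is visible from $c_i$. By (V), $q_i$ is entered only if $f(q_i)\le f(q_{i+1})$. Hence $f(q_i)\le f(q_{i+1})+1$ always holds.

Now consider a passage that ends at $q_m$, and let $\ell=f(q_m)$ before this passage. Suppose some tooth has frequency below $\ell$, and let $q_i$ be the last such tooth. Every node visible from $c_i$ through $c_{i+1}$ has frequency at least $\ell$. This holds for the later teeth and the nodes beyond them by assumption. It holds for the later nodes $c_j$ because every visit to $q_m$ passes through them. The move to $c_{i+1}$ thus contradicts (V).

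It follows that $f(q_m)-1\le f(q_i)\le f(q_m)+m-1$ for all $i$, which proves the lemma. □

### 3.3. The graph

Let $Z$, $D$ and $M$ be the powers of two satisfying
$$8K\le Z<16K,\qquad \sqrt K\le D<2\sqrt K,\qquad K^6\le M<2K^6 .$$

There are $3K+1$ *lures*, each of length $1$. They form a path leading to the root $r$:
$$\lambda_{K+2}\to\lambda_{K+1}\to\dots\to\lambda_1\to\alpha_1\to\beta_2\to\alpha_2\to\dots\to\beta_K\to\alpha_K\to r .$$

The other main nodes are listed below. The nodes $h_i$ and $g_i$ form the *ladder*, $w_i$ is *exit $i$*, and the nodes $v_j$ form the *track*.

| Node | Length | Successors |
|---|---|---|
| $r$ | $k$ | clock |
| $s$ | $1$ | $b,\ u$ |
| $b$ | $k$ | feeder |
| $u$ | $k-1$ | $a,\ h_K$ |
| $a$ | $k$ | amplifier |
| $h_i\ (2\le i\le K)$ | $1$ | $g_i,\ w_i,\ \alpha_i$ |
| $g_i\ (2\le i\le K)$ | $k-1$ | $h_{i-1},\ \beta_i$ |
| $w_i\ (2\le i\le K)$ | $1$ | $v_i,\ v_{i+2}$ |
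| $h_1$ | $1$ | $h_0,\ w_1,\ \alpha_1$ |
| $w_1$ | $1$ | $\lambda_1,\ v_3$ |
| $h_0$ | $k$ | vault |
| $v_j\ (2\le j\le K+1)$ | $k-1$ | $v_{j+1},\ \lambda_j$ |
| $v_{K+2}$ | $k-1$ | pool, $\lambda_{K+2}$ |

The graph is completed by four dividers and two combs.

1. The *clock* is a divider of depth $\log_2(ZD)$. With $z=\log_2Z$, overflow $z$ leads to $\lambda_{K+2}$, and overflows $z-1$ and $z-2$ lead to $\alpha_1$. The outlet leads to the grader. All other overflows lead to $s$.
2. The *grader* is a comb with $3K+1$ teeth, one leading to each lure.
3. The *pool* is a comb with $17K$ teeth, all leading to $r$.
4. The *feeder* is a divider of depth $\log_2D$. Its outlet leads to $v_2$ and its overflows lead to $r$.
5. The *amplifier* is a divider of depth $1+\log_2M$. Its outlet leads to $r$ and its overflows lead back to $a$.
6. The *vault* is a divider of depth $1+\lceil8\log_2K\rceil$. Its outlet and its overflows all lead to $r$.

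The search starts at the first solution of the outlet of the amplifier.

The graph is strongly connected, has out-degree at most three, and has $O(K)$ nodes. The nodes $h_i,w_i$ with $i\ge1$ contain $2K$ solutions, and the nodes $g_i,v_j$ contain $2K(k-1)$. The lures and the grader contain $9K+3$, and the pool contains $34K$. Everything else contains $O(k\log K)$. This gives the size in Theorem 3. Any number of further solutions can be inserted on the arc leaving the outlet of the vault, where they affect no choice.

## 4. Analysis of the search

Fix an arbitrary run. A *trip* is the part of the run from one entry into $r$ to the next. Every cycle of the graph passes through $r$ or lies in the loop formed by $a$ and the amplifier. A trip therefore enters each node outside this loop at most once. The search always leaves the loop eventually, since the branches of every fork stay balanced.

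*Time $t$* means the moment when $t$ trips have been completed, and we put
$$p=t/Z,\qquad t_0=K^4 .$$
When a choice is made outside the loop, no visible node other than $r$ has yet been entered on the current trip. We may therefore apply (V) with the frequencies at the start of that trip.

Throughout, $K$ is sufficiently large. Asymptotic notation refers to $K\to\infty$, uniformly in $k$, in the run, and in the stated range of $t$.

### 4.1. The lures

A visit to a lure continues through all later lures to $r$. Frequencies are thus nondecreasing along this path, and Lemma 2 applies to both combs. Call a move *stray* if it enters a lure from one of the nodes $h_i$, $g_i$, $w_1$, $v_j$.

**Lemma 3.** *At every time $t\ge t_0$, frequencies increase strictly along the lure path, and the next trip makes no stray move. At every time $t\ge M$, and for all indices,*
$$f(\lambda_j)=(1+o(1))p,\qquad f(\alpha_i)=(7+o(1))p,\qquad f(\beta_i)=(7+o(1))p. \tag{3}$$

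**Proof.** Let $t\ge t_0$. By (2), the grader has been entered at least $K^{5/2}/32-1$ times. By Lemma 2, each of its teeth has been visited. The frequency of each lure thus strictly exceeds that of the preceding lure.

The first tooth of the pool has frequency at most
$$\frac{t}{17K}+17K\le\frac{16}{17}p+17K<p-1\le f(\lambda_{K+2}).$$

Every node that could make a stray move now sees a node of smaller frequency than its own lure:

- $v_{K+2}$ sees the first tooth of the pool;
- $v_j$ sees $\lambda_{j+1}$, for $j\le K+1$;
- $w_1$ sees $\lambda_3$, and $h_1$ sees $\lambda_1$;
- $g_i$ sees $\alpha_{i-1}$, and $h_i$ sees $\beta_i$, for $i\ge2$.

Nothing visible through a lure has a smaller frequency than that lure. So (V) excludes stray moves, and the whole run has at most $t_0$ of them.

By (2), the clock sends $p+O(1)$ trips to $\lambda_{K+2}$ and $6p+O(1)$ trips to $\alpha_1$. All other entries into the lure path number at most $p/D+1+t_0$. This is $o(p)$ when $t\ge M$, since then $p\ge K^5/16$. □

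### 4.2. The start of the search

The nodes $s,b,u,a$ serve to send many trips along the track at the beginning of the run, and few afterward. Let $S$ be the frequency of the outlet of the feeder.

**Lemma 4.** *At all times, $f(a)$ and $f(b)$ are at most $f(\alpha_K)+5M+1$. At every time $t\ge M$, each track node has frequency at least $M/(4D)$.*

**Proof.** The outlet of the amplifier receives one visit at the start of the run. Consider the end of the $e$th subsequent stay in the loop. The frequency of the outlet has just risen from $e$ to $e+1$, so the last overflow has frequency $e$ or $e+1$. The last fork has therefore been visited $2e$ or $2e+1$ times.

If a fork has been visited $x$ times, the preceding fork has been visited between $2x-1$ and $2x+1$ times. Applying this $\log_2M$ times gives
$$(2e-1)M<f(a)<(2e+2)M .$$
Thus the first stay raises $f(a)$ above $M$, and every stay raises it by less than $5M$.

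The lure $\alpha_K$ is visible from $u$, so the move $u\to a$ requires $f(a)\le f(\alpha_K)$. The node $a$ is visible from $s$, so the move $s\to b$ requires $f(b)\le f(a)$. This proves the first statement.

By (2), $(1-o(1))M$ of the first $M$ trips reach $s$. As long as $a$ is unvisited, each trip that reaches $s$ enters a previously unvisited node. Indeed, such a node is visible from $s$. By (V), one remains visible until one is entered, and none is visible through $r$. Since there are $O(K)$ nodes, $a$ is entered within the first $O(K)$ trips that reach $s$.

From then until time $M$ we have $f(a)>M\ge f(h_K)$, so $u$ does not move to $a$ again. The nodes visible from $s$ through $u$ are $u$, $a$ and $h_K$, and $h_K$ has the smallest frequency among them. The move $s\to u$ therefore requires $f(h_K)\le f(b)$.

At time $M$ we obtain
$$f(h_K)\le f(b)+O(K),\qquad f(h_K)+f(b)=(1-o(1))M .$$
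Hence $f(b)\ge M/3$, and (2) gives $S\ge M/(3D)-1$. Each of these $S$ trips traverses the whole track unless it makes a stray move. Thus $f(v_j)\ge S-t_0\ge M/(4D)$ for every $j$. □

### 4.3. The order in which the exits open

Write $H_i=f(h_i)$ and $W_i=f(w_i)$. Let $X_i$ count the moves $w_i\to v_i$, with $X_1=0$. Clearly
$$H_i\ge H_{i-1}+W_i\qquad(1\le i\le K). \tag{4}$$

Apart from trips with a stray move, a trip that enters $h_{j-2}$ goes on either to $h_0$ or to an exit numbered at most $j-2$. In the latter case it passes through $v_j$. Every other trip through $v_j$ comes from the feeder or uses one of the arcs $w_{j-1}\to v_{j-1}$ and $w_j\to v_j$. Consequently
$$f(v_j)\ge H_{j-2}-H_0-t_0\qquad(2\le j\le K+2), \tag{5}$$
$$f(v_j)\le H_{j-2}+S+X_{j-1}+X_j\qquad(2\le j\le K). \tag{6}$$

The lure $\lambda_1$ is visible from $h_1$, so the move $h_1\to h_0$ requires $H_0\le f(\lambda_1)$. By (3),
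$$H_0\le(1+o(1))p\qquad(t\ge M). \tag{7}$$

Put
$$R=\lfloor K/18\rfloor,\qquad p_0=M/(32D),\qquad p_i=p_0R^i .$$
These are integers, and $Zp_0>M$.

**Lemma 5.** *At every time with $p_0\le p\le p_{K-2}$, we have $H_{K-2}\ge9p$.*

**Proof.** For $2\le j\le K$, call exit $j$ *closed* at a time $t\ge M$ if both $f(v_j)$ and $f(v_{j+2})$ are at least $7.5p$.

The nodes visible from $h_j$ through $w_j$ are exactly $w_j$, $v_j$ and $v_{j+2}$. The lure $\beta_j$ is also visible from $h_j$, and $f(\beta_j)\le7.1p$. By (V), a closed exit is therefore entered only if $W_j\le7.1p$.

Suppose that $i\ge1$, that exits $i+1,\dots,K$ have been closed at all times from $M$ to $t$, and that $p\ge p_0$. At most $M$ trips used these exits before time $M$, so
$$\sum_{j>i}W_j\le M+7.2Kp .$$
By (2), (3) and Lemma 4, all but $O(p+M)$ of the $t$ trips reach $h_K$. Moreover, $t\ge8Kp$ and $M\le32Dp=o(Kp)$. Hence
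$$H_i\ge H_K-\sum_{j>i}W_j-t_0\ge 8Kp-7.2Kp-o(Kp)\ge Kp/2 . \tag{8}$$

We now show by induction, for $0\le i\le K-3$, that exits $i+2,\dots,K$ are closed at all times from $M$ to $Zp_i$. For $i=0$ this follows from Lemma 4, because $M/(4D)=8p_0$.

Assume the statement for $i$. At time $Zp_i$, inequality (8) gives $H_{i+1}\ge Kp_i/2\ge9p_{i+1}$. Since frequencies never decrease,
$$H_{i+1}\ge9p\qquad\text{whenever }p_i\le p\le p_{i+1}. \tag{9}$$
Throughout this interval, (4), (5) and (7) give $f(v_j)\ge7.5p$ for all $j\ge i+3$. So exits $i+3,\dots,K$ remain closed, which completes the induction.

The intervals in (9), for $0\le i\le K-3$, cover the required range of $p$. On each of them $H_{K-2}\ge H_{i+1}$ by (4). □

### 4.4. Reaching the bottom of the ladder

**Lemma 6.** *If a trip starts at a time with $p\ge p_1$ and enters $h_0$, then $H_{K-2}\le2.1p$ at the start of that trip.*

**Proof.** We first bound the terms in (6). Consider a move $w_j\to v_j$ made after time $t_0$. The nodes visible through $v_j$ are $v_j$, $v_{j+1}$ and $\lambda_j$. The lure $\lambda_{j+2}$ is also visible from $w_j$, and its frequency is strictly below that of $\lambda_j$. By (V),
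$$\min\{f(v_j),f(v_{j+1})\}\le f(\lambda_{j+2}).$$
Both frequencies on the left are at least $X_j-t_0$. Applying this to the last such move, if there is one, gives $X_j\le(1+o(1))p$.

Next, (2), (3) and Lemma 4 give $S=O((p+M)/D)$. This is $o(p)$, since $M/D=32p_1/R$. Hence (6) yields
$$f(v_j)\le H_{j-2}+2.1p\qquad(2\le j\le K).$$

A trip that enters $h_0$ moves from $h_j$ to $g_j$ for every $2\le j\le K$. The nodes visible through $g_j$ are $g_j$, $h_{j-1}$ and $\beta_j$. They satisfy $f(g_j)\ge H_{j-1}$ and $f(\beta_j)\ge6.9p$. Since $w_j$ and $v_j$ are visible from $h_j$, (V) gives
$$\min\{H_{j-1},6.9p\}\le\min\{W_j,f(v_j)\}.$$
Together with (4), this shows that for $2\le j\le K$,
$$\min\{H_{j-1},6.9p\}\le H_{j-2}+2.1p, \tag{10}$$
$$H_j\ge H_{j-1}+\min\{H_{j-1},6.9p\}. \tag{11}$$

We prove by induction that $H_i\le2.1p$ for $0\le i\le K-2$. The case $i=0$ follows from (7). Let $1\le i\le K-2$, and suppose $H_{i-1}\le2.1p$.

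By (10) with $j=i+1$, we have $H_i\le4.2p$. For $j=i+2$, the right side of (10) is then at most $6.3p$, so $H_{i+1}\le H_i+2.1p$. On the other hand, (11) with $j=i+1$ gives $H_{i+1}\ge2H_i$. Thus $H_i\le2.1p$. □

**Proof of Theorem 3.** By Lemmas 5 and 6, no trip that starts at a time between $Zp_1$ and $Zp_{K-2}$ enters $h_0$. Up to time $Zp_{K-2}$, the vault is therefore entered at most $Zp_1\le K^8$ times. By (2), its last fork has been visited at most once, so one branch of that fork is still unvisited. The length of the run exceeds $Zp_{K-2}\ge R^{K-2}$. □

Choosing $K$ as large as a given $n$ permits, and combining the result with Section 2, gives the following bounds.

**Corollary to Theorems 1–3.**

(a) *For $k\ge2$, as $n/k\to\infty$,*
$$(n/k)^{(1-o(1))\,n/(2k+43)}\le L_F(n,k)\le n^{n/k+2}.$$
*The lower bound holds for every run on a suitable graph of out-degree at most three, from a suitable starting solution.*

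(b) *There is an absolute constant $C$ such that, for $2\le k\le n/C$,*
$$n^{n/(Ck)}\le L_F(n,k)\le n^{Cn/k},\qquad k^{n/(Ck)}\le L_R(n,k)\le k^{Cn/k}.$$

(c) *As $k\to\infty$ and $n/k\to\infty$, $L_R(n,k)=k^{(1+o(1))n/k}$.*

**Proof.** Part (a) follows from Theorem 2 and from Theorem 3 with $K=(1-o(1))n/(2k+43)$.

The upper bounds in (b) and (c) follow from Theorems 1 and 2. For the lower bound on $L_F$ in (b), use (a) when $k\le\sqrt n$, and use (1) with $d=k$ when $k>\sqrt n$. The lower bound on $L_R$ in (b) is (1) with $d=k$. The lower bound in (c) is (1) with $d=\lceil k/\ln k\rceil$. □

## 5. Comparisons with other approaches

The frequency rule without lookahead is known in real-time search as node counting. Koenig, Szymanski and Liu [5] showed that it can need $n^{\Omega(\sqrt n)}$ moves even on undirected trees. Akash et al. [4] gave an exponential lower bound for the recency rule on planar graphs of degree three, and an upper bound for node counting in terms of degree and diameter. Cooper et al. [6] studied the corresponding rules with labels on edges of undirected graphs, where recency can be exponential and frequency is polynomial. That deeper lookahead can lead to worse decisions has been observed in real-time path finding [7]. Theorem 3 gives a worst-case form of this effect for tabu search, with a gap between exponential and factorial growth.

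Several of our components are familiar. A fork acts as a two-way rotor in the sense of [8], and a divider is essentially the chain used in the exponential examples of [3]. The amplifier uses the idea, found in [4,5], of raising a frequency by a local loop so as to create a barrier. The new ingredients are the lures, which steer the search while rarely being visited, and the track, which lets one pool serve in every phase.

## 6. Practical considerations

Three conclusions follow for the design of convergent tabu search. First, for either memory, lookahead gives a polynomial guarantee on arbitrary neighborhood structures only when its radius is proportional to the number of solutions. Second, a frequency rule with lookahead should resolve ties toward the nearest solution, since it may otherwise fail to converge. Third, recency and frequency memory are not interchangeable once lookahead is used. For $k=2$, the former needs $O(n\cdot1.62^n)$ moves, whereas the latter can need $n^{(1-o(1))n/47}$.

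The factorial bound is asymptotic, and we have not tried to optimize its constants. It concerns asymmetric neighborhoods and $k\ge2$. It neither uses nor contradicts the bound stated in [3] for frequency memory with $k=1$, and it does not determine the effect of lookahead on symmetric neighborhoods. For large fixed $k$, the exponents in part (a) of the Corollary still differ by a factor of about two, which reflects the solutions spent on the track.
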